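\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\conv}{conv}
\newcommand{\PP}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\id}{\mathrm{id}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{\bfseries Inequalities for Memory Prediction Excess: A Finite-State Law That Fails for Real States, and the Absence of a Complete List}
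\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\large\bfseries Abstract\end{center}

Which relations must hold among the gains in prediction accuracy supplied by different parts of the past? The Memory Prediction Excess (MPE), recently studied by Jiang for finite-state processes, is known to be non-negative, bounded, and monotone in the memory length. We show that this list of laws cannot be completed. For a certain fixed number of time steps, consider the values jointly taken by the finite-history excesses and the two-time excesses of processes with uniform marginals. The closure of this set is not cut out by any recursively enumerable family of polynomial inequalities. No algorithm decides whether a linear inequality holds on it, even when the inequality is promised to hold or fail by a margin. The number of states needed to approximate it has no computable bound.

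We also show that finiteness of the state space is itself a source of laws. Some linear inequality among the same quantities holds for every finite-state process with uniform marginals, however many states it has, and fails for a process with marginals uniform on $[0,1)$. This cannot happen for inequalities among finite mutual informations. Both results also hold for stationary Markov chains of a fixed order with uniform marginals and arbitrary sets of lags, and for unordered tuples of random variables with no condition on the marginals. The proofs start from the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick. We compress all such tests into one fixed system of constraints and express that system through prediction accuracies.

\tableofcontents

\section{INTRODUCTION}

A measure of predictability is useful largely through the inequalities it satisfies. They allow one to pass from what is known about some prediction problems to conclusions about others, without knowing the law of the process. Once the first such inequalities have been found, it is natural to ask for all of them, and to ask which ones depend on the state space being finite. These questions have been approached from several sides.

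One line of work concerns the probability of a correct guess. The paper \cite{jiang} studies the Memory Prediction Excess, the amount by which a history raises this probability above its static value. For finite-state processes it proves non-negativity, a sharp upper bound, a comparison with prediction two steps ahead, and monotonicity of the finite-history excess (FH-MPE) in the memory length. The same difference of probabilities appears as additive leakage in \cite{bcp}, and its normalized form is the coefficient $\lambda$ of \cite{gk}. In database theory the probability of a wrong guess measures the error of an approximate functional dependency \cite{km}. The recent work \cite{fhhh} finds an implication between upper bounds on such errors that an earlier system of rules fails to derive.

Much more is known for Shannon entropy. The basic inequalities are incomplete \cite{zy}, and no finite list of linear inequalities suffices \cite{matus}. Conditional information inequalities are undecidable \cite{li,ky}, and so is membership in the closed entropy cone \cite{yashfe}. Recent preprints prove undecidability of unconditional linear information inequalities \cite{bag1,bag2} and universality results for a fixed cone \cite{images}. These theorems do not transfer to the MPE. Accuracies are not functions of the entropies, and independence, which for entropy is a linear equation, does not follow from a vanishing excess.

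A third line concerns local statistics of finite graphs and permutations. An undecidability theorem for neighbourhood statistics was proved in \cite{csoka}. The works \cite{bclv,bcv} show that it is undecidable whether finite permutation actions can nearly pass a given local test, and thereby refute the Aldous--Lyons conjecture. It was deduced in \cite{ltv} that the regularity lemma for bounded degree graphs is ineffective. In these results the size of the test is part of the input. For membership in sets of quantum correlations, undecidability at a constant size was obtained in \cite{fms}.

In this paper we prove that, already for one fixed number of time steps, the inequalities for the MPE admit no complete effective description (Theorem~\ref{thm:nolist}), and that one of them is true for all finite state spaces but false for real-valued processes (Theorem~\ref{thm:separation}). The second phenomenon has no counterpart for mutual information. The only deep result that we use is Theorem~\ref{thm:bclv}, taken from \cite{bclv,bcv}. Section~\ref{sec:def} defines the regions of attainable values. Section~\ref{sec:universal} builds a single system of permutation constraints that simulates every local test, the test being selected by two densities. Section~\ref{sec:encoding} expresses this system through accuracies, and then through forward excesses alone. Section~\ref{sec:main} proves the two theorems, discusses their hypotheses, and compares them with earlier results.

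\section{DEFINITION OF THE PREDICTION REGIONS}
\label{sec:def}

This section fixes notation, describes the three settings in which the results hold, and records a device for turning conditional statements into unconditional inequalities.

\subsection{Notation for Accuracies and Excesses}

For random variables $Y,Z$ with values in standard Borel spaces, put
\[
\acc(Y\mid Z):=\sup_{f\text{ Borel}}\PP(Y=f(Z)),\qquad \err(Y\mid Z):=1-\acc(Y\mid Z).
\]
We omit $Z$ when it is constant. For finite state spaces, $\acc(Y\mid Z)=\sum_z\max_y\PP(Y=y,Z=z)$. The \textbf{excess} is
\[
\Delta(Y\mid Z):=\acc(Y\mid Z)-\acc(Y).
\]
Write $X_S=(X_s)_{s\in S}$, $X_s^t=(X_s,\dots,X_t)$ and $[r]=\{1,\dots,r\}$. The FH-MPE of \cite{jiang} is $\Delta^{\mathrm{mem}}_{t,k}=\Delta(X_{t+1}\mid X_{t-k+1}^t)$.

Three elementary facts will be used. The second follows by composing guesses.
\begin{itemize}
\item[(F1)] Changing the law of $(Y,Z)$ by $\varepsilon$ in total variation changes $\acc(Y\mid Z)$ by at most $\varepsilon$.
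\item[(F2)] $\err(Y'\mid Z')\le \err(Y'\mid Y)+\err(Y\mid Z)+\err(Z\mid Z')$.
\item[(F3)] For finite state spaces, $\acc(Y\mid Z,W)$ is the average over $w$ of $\acc(Y\mid Z)$ computed under $\PP(\,\cdot\mid W=w)$, with weights $\PP(W=w)$.
\end{itemize}

\subsection{Tables and Regions}

\begin{definition}[Prediction tables and regions]\label{def:regions}
We consider three kinds of objects, each with a vector called its \textbf{table}.
\begin{itemize}
\item[(A)] An arbitrary tuple $(Y_1,\dots,Y_n)$. The table lists $\acc(Y_j\mid Y_S)$ for $j\in[n]$ and $S\subseteq[n]$.
\item[(B)] A process $X_1,\dots,X_n$ whose terms are uniform on a common state space. The table lists $\Delta^{\mathrm{mem}}_{t,k}$ for $1\le k\le t<n$, and the two-time excesses $\Delta(X_t\mid X_s)$ for $1\le s<t\le n$.
\item[(C)] A stationary process $(X_t)_{t\in\Z}$ with uniform marginal. The table lists $\Delta(X_t\mid X_S)$ for $t\in[n]$ and $S\subseteq\{0,\dots,t-1\}$.
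\end{itemize}
A table is \textbf{finite-state} if it arises from a finite state space, of any cardinality. It is \textbf{real-valued} if it arises from the state space $[0,1)$, where uniform means Lebesgue distributed. The \textbf{regions} $\cK^A_n,\cK^B_n,\cK^C_n$ are the closures of the sets of finite-state tables.
\end{definition}

The regions are compact subsets of unit cubes. Settings (B) and (C) involve only prediction of the future from the past. Their static accuracy is $1/q$ on $q$ states, the smallest possible value.

\begin{remark}[Markov chains]\label{rem:markov}
The region $\cK_n^C$ is unchanged if only stationary $n$-th order Markov chains with positive transition probabilities are admitted. Indeed, mix the law of $X_0^n$ with a small multiple of the uniform law. The mixture is positive and gives $X_0^{n-1}$ and $X_1^n$ the same law, so it extends to such a chain. Now apply (F1).
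\end{remark}

A point of a region is the limit of a sequence of finite-state tables. We suppress the index of such sequences, use $o(1)$ along them, and pass to subsequences freely.

\subsection{Cascades of Affine Forms}

A \textbf{form} is an affine function of the table with rational coefficients.

\begin{definition}[Cascade]
Forms $\psi_1,\dots,\psi_k$ are a \textbf{cascade} on a compact set $\cK$ if each $\psi_i$ is non-negative at every point of $\cK$ where $\psi_1,\dots,\psi_{i-1}$ vanish. A \textbf{zero} of the cascade is a point where all $k$ forms vanish.
\end{definition}

\begin{lemma}[Basic properties of cascades]\label{lem:cascade}
Let $\psi_1,\dots,\psi_k$ be a cascade on $\cK$.
\begin{itemize}
\item[(i)] If it has no zero in $\cK$, then $\sum_i C_i\psi_i\ge2$ on $\cK$ for some positive integers $C_i$.
\item[(ii)] It is a cascade on the convex hull $\conv\cK$, and it has a zero there only if it has one in $\cK$.
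\end{itemize}
\end{lemma}

\begin{proof}
For (i), let $\cK_i=\cK\cap\{\psi_1=\dots=\psi_i=0\}$. The zero form is vacuously positive on $\cK_k=\emptyset$. Suppose that a form $\Phi$ is positive on $\cK_i$. Then $\psi_i$ is positive on the compact set $\cK_{i-1}\cap\{\Phi\le0\}$ and non-negative on $\cK_{i-1}$. Hence $\Phi+C\psi_i$ is positive on $\cK_{i-1}$ for a large integer $C$. Descend to $\cK_0=\cK$ and multiply by a large integer.

For (ii), suppose that $\psi_1,\dots,\psi_i$ vanish at a convex combination, with positive weights, of points of $\cK$. By induction on $i$ they vanish at each of these points. Both assertions follow.
\end{proof}

\section{A UNIVERSAL SYSTEM OF PERMUTATION CONSTRAINTS}
\label{sec:universal}

We first state the theorem of \cite{bclv,bcv} and put its tests in a normal form. We then construct one fixed system that simulates all of them (Proposition~\ref{prop:universal}). This is what keeps the number of time steps fixed later on.

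\subsection{Rules and Their Models}

\begin{definition}[Rule and model]
A \textbf{rule} has finitely many letters for permutations, finitely many letters for subsets, and a Boolean formula in statements ``$wv=v$'' and ``$wv\in A$''. Here $w$ is a group word in the permutation letters, $A$ is a subset letter, and $v$ is a single free variable.
\begin{itemize}
\item A \textbf{finite model} interprets the letters on a nonempty finite set so that the formula holds at every point.
\item An \textbf{approximate model} is a sequence of interpretations on nonempty finite sets in which the formula holds at a fraction $1-o(1)$ of the points.
\item A \textbf{measurable model} interprets the letters as measure-preserving Borel bijections and Borel subsets of a standard probability space, so that the formula holds almost everywhere.
\end{itemize}
\end{definition}

Finite sets in models carry the uniform measure. In an approximate model, \emph{most} means all but a fraction $o(1)$.

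\begin{theorem}[Undecidability of subgroup tests \cite{bclv,bcv}]\label{thm:bclv}
An algorithm assigns to every Turing machine $M$ a rule $\cR_M$ with the following properties. If $M$ halts, then $\cR_M$ has a finite model. If $M$ does not halt, then $\cR_M$ has no approximate model. For some $M$ that does not halt, $\cR_M$ has a measurable model.
\end{theorem}

In the language of those papers, \cite[Theorem~1.1]{bcv} and \cite[Main Theorem~II]{bclv} give a subgroup test that has a finitely described strategy of value $1$ if $M$ halts, and sofic value less than $1$ otherwise. The rule $\cR_M$ is the conjunction of its challenges of positive weight. The last assertion is their refutation of the Aldous--Lyons conjecture. By \cite[Theorem~1.10]{bclv}, the machines whose test has ergodic value less than $1$ form a recursively enumerable set. None of them halts, so some non-halting machine has ergodic value $1$. That value is attained by an invariant random subgroup, which is the stabilizer of a random point in a measure-preserving action \cite{agv}.

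\subsection{A Normal Form for Rules}

\begin{definition}[System]
A \textbf{system} $\cS=(m,R_1,R_2)$, where $R_1,R_2\subseteq[m]^3$ are disjoint, is the following rule on permutations $s_1,\dots,s_m$:
\begin{itemize}
\item for $(i,j,k)\in R_1$, we have $s_is_jv=s_kv$;
\item for $(i,j,k)\in R_2$, the permutation $s_k$ fixes $v$ if and only if $s_i$ and $s_j$ do not both fix $v$.
\end{itemize}
\end{definition}

\begin{lemma}[Normal form]\label{lem:normal}
From a rule $\cR$ with subset letters $A_1,\dots,A_l$ one can compute a system $\cS$ such that:
\begin{itemize}
\item[(i)] a finite or measurable model of $\cR$ on $V$ gives one of $\cS$ on $V\times\{0,1\}$, with $\Fix(s_i)=A_i\times\{0,1\}$ for $i\le l$;
\item[(ii)] an approximate model of $\cS$ gives one of $\cR$ on the same sets, with $A_i=\Fix(s_i)$ for $i\le l$.
\end{itemize}
\end{lemma}

\begin{proof}
Add permutation letters $\eta_1,\dots,\eta_l$ and replace ``$wv\in A_i$'' by ``$w^{-1}\eta_iwv=v$''. In the free group on all permutation letters, take a ball that contains the letters and all words in the formula. Introduce a symbol $s_w$ for each $w$ in the ball, listing the $s_{\eta_i}$ first. Put $(w,w',ww')$ in $R_1$ whenever all three words lie in the ball. Write the formula as a nonempty circuit of NAND gates, whose input ``$wv=v$'' is represented by $s_w$. Give each gate a new symbol, and put the triple (first input, second input, gate) in $R_2$. Finally, put $(o,o,o)$ in $R_1$, where $o$ is the output gate.

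For $A\subseteq V$, let $\iota_A$ be the involution of $V\times\{0,1\}$ that flips the second coordinate exactly over $V\setminus A$. To prove (i), let the original letters act on the first coordinate and let $\eta_i$ act as $\iota_{A_i}$. Whether a word fixes a point then does not depend on the second coordinate. Let each gate act as $\iota_A$, where $A$ is the set on which the gate is true. The output gate acts as the identity, and all constraints hold.

For (ii), interpret each letter by its symbol. The triples in $R_1$ show, by induction on length, that $s_w$ agrees with $w$ at most points. The triples in $R_2$ then show that at most points each gate symbol fixes the point exactly when the gate is true. The triple $(o,o,o)$ says that $s_o$ fixes most points.
\end{proof}

\subsection{A Colouring That Displays Its Own Period}

We shall encode a system in the digits of an integer $N$, and use local conditions that force a pattern of period $N$ to display these digits. The counter below is a standard device in tiling constructions; see, for example, \cite{rw}.

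A \textbf{colour} has a \textbf{visible part} $(u_1,u_2,u_3,u_4,d_2,d_3)$ and an auxiliary part $(z_2,z_3,\kappa,\beta)$. Each $u_a$ consists of a digit in $\{0,1,2,3\}$ and a bit saying whether $u_a$ is \textbf{marked}. The entry $\beta$ is a digit, and the other entries are bits. Let $\Gamma$ be the finite set of colours. Let $e_1,e_2,e_3$ be the standard basis of $\Z^3$, and put $\ell(x)=x_1+2x_2+4x_3$.

For $N\ge1$, let $u^N$ be the $N$-periodic sequence that is marked exactly on $N\Z$ and whose digit at $t\in[0,N)$ is the coefficient of $4^t$ in the base-$4$ expansion of $N-1$. Define the visible pattern $P_N$ on $\Z^3$ by
\[
u_a(x)=u^N(x_a)\quad(a\le3),\qquad u_4(x)=u^N(\ell(x)),\qquad d_a(x)=\mathbf 1\{x_1\equiv x_a \bmod N\}.
\]

\begin{lemma}[Local forcing of $P_N$]\label{lem:sft}
There is a set $\Sigma\subseteq\Gamma^{\Z^3}$, defined by finitely many local conditions imposed at every site, such that:
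\begin{itemize}
\item[(i)] for each $N$, some $N\Z^3$-periodic $c_N\in\Sigma$ has visible part $P_N$;
\item[(ii)] for each $c\in\Sigma$, either the visible part is a translate of some $P_N$, or all sites where $u_1$ is marked lie in one plane $\{x_1=\text{constant}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
We list the conditions and then verify the two assertions.

\step{Step 1: The local conditions.}
In what follows $a\in\{2,3\}$, and entries without an argument are evaluated at $x$.
\begin{itemize}
\item[(L1)] The entries $u_1,u_2,u_3,u_4,d_a$ depend only on $x_1,x_2,x_3,\ell(x),x_1-x_a$, respectively. Each requirement is invariance under two fixed translations, so it is local.
\item[(L2)] If $d_a=1$, then $u_a=u_1$. If $u_1$ and $u_a$ are marked, then $d_a=1$. If $u_2$ and $u_3$ are marked, then $u_4=u_1$.
\item[(L3)] If $u_1(x+e_1)$ is marked, then $z_a=1$. If $z_a=1$ and $d_a=0$, then $u_1$ is unmarked and $z_a(x-e_1)=1$.
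\item[(L4)] We have $\kappa=1$ if and only if either $u_1$ is marked, or $\kappa(x-e_1)=1$ and $\beta(x-e_1)=3$. If $u_2$ is marked, then $\beta=0$. If $u_2(x+e_2)$ is marked, then $\beta$ is the digit of $u_1$. If $u_2(x+e_2)$ is unmarked, then $\beta(x+e_2)\equiv\beta+\kappa \pmod 4$.
\end{itemize}

\step{Step 2: Existence.}
For $x\in[0,N)^3$, let $z_a=\mathbf 1\{x_1\ge x_a\}$. Let $\beta$ be the base-$4$ digit of $x_2$ in place $x_1$, and let $\kappa$ indicate that all lower digits of $x_2$ equal $3$. Extend periodically. Together with $P_N$, these entries satisfy (L1)--(L4).

\step{Step 3: Rigidity.}
Suppose that $u_1$ is marked on planes $x_1=p$ and $x_1=p'>p$. By (L3), $z_a=1$ where $x_1=p'-1$. Moving in the direction $-e_1$, we meet a site with $d_a=1$ at the latest on the plane $x_1=p$. Thus $T_a:=\{x_1-x_a:d_a(x)=1\}$ is nonempty. After a translation, $u_1$ is marked at the origin and $0\in T_2\cap T_3$.

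Regard $u_1,\dots,u_4$ as functions of one integer. The first part of (L2) gives $u_a(y)=u_1(y+t)$ for all $y\in\Z$ and $t\in T_a$. Hence $u_1=u_2=u_3=:u$, and every element of $T_a$ is a period of $u$. The set $T$ where $u$ is marked contains $0$, so $T_a\subseteq T$. The second part of (L2) gives $T-T\subseteq T_a$. Therefore $T=T_2=T_3=N\Z$ for some $N\ge1$, and $u$ has period $N$. The third part, at $(y,0,0)$, gives $u_4=u$.

On $[0,N)^3$, condition (L4) is addition of one with carries. By induction on $x_2$, the entry $\beta(x)$ is the digit of $x_2$ in place $x_1$. Taking $x_2=N-1$ gives $u=u^N$.
\end{proof}

\subsection{Construction of the Universal System}

For an interpretation of a system, let $\alpha$ be the measure of $\Fix(s_1)$ and $\gamma$ the measure of $\Fix(s_1)\cap\Fix(s_2)$. We select the integer $N$ by forcing $(\alpha,\gamma)$ to touch a parabola. The idea of selecting integers by contact with a convex curve comes from \cite{hn}.

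\begin{proposition}[Universal system]\label{prop:universal}
There are a fixed system $\cS_*$ and an algorithm assigning to every rule $\cR$ a positive integer $N=N(\cR)$, such that:
\begin{itemize}
\item[(i)] if $\cR$ has a finite or a measurable model, then $\cS_*$ has a model of the same kind with $(\alpha,\gamma)=(1/N,1/N^2)$;
\item[(ii)] every limit of $(\alpha,\gamma)$ along an approximate model of $\cS_*$ satisfies $\gamma\ge\alpha^2$;
\item[(iii)] if $(1/N,1/N^2)$ is such a limit, then $\cR$ has an approximate model.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:normal}, we may assume that $\cR$ is a system $(m,R_1,R_2)$. By the same lemma, it suffices to construct a fixed rule $\mathcal U$ in place of $\cS_*$, with $\alpha$ and $\gamma$ the measures of $A_1$ and $A_1\cap A_2$ for two of its subset letters.

\step{Step 1: The rule $\mathcal U$.}
The permutation letters are $\tau_1,\tau_2,\tau_3,\rho_1,\rho_2,\rho_3$. The subset letters are the bits of a colouring $c$ with values in $\Gamma$. Among them, $A_a$ is the set where $u_a$ is marked. Put $\tau^x=\tau_1^{x_1}\tau_2^{x_2}\tau_3^{x_3}$. At a point $v$ we require the following.
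\begin{itemize}
\item[(U1)] For $a\ne b$, $\tau_a\tau_bv=\tau_b\tau_av$ and $\rho_a\tau_bv=\tau_b\rho_av$. For all $a$, $c(\rho_av)=c(v)$.
\item[(U2)] The configuration $x\mapsto c(\tau^xv)$ satisfies the local conditions of $\Sigma$ at the origin.
\item[(U3)] If $d_2=d_3=1$ at $v$, then $\rho_1v=\rho_2v=\rho_3v$.
\item[(U4)] Suppose that $u_1,u_2,u_3$ have digit $3$ at $v$. If $u_4$ has digit $1$, then $\rho_1\rho_2v=\rho_3v$. If $u_4$ has digit $2$, then $\rho_3$ fixes $v$ if and only if $\rho_1$ and $\rho_2$ do not both fix $v$.
\end{itemize}

\step{Step 2: The integer $N$.}
The number $\ell(8^i,8^j,8^k)$ has exactly three binary ones, in places $3i$, $3j+1$ and $3k+2$. It therefore determines $(i,j,k)$ and is not a power of $8$. Define $N-1$ by its base-$4$ digits. The digit in place $8^i$ is $3$ for $i\in[m]$. The digit in place $\ell(8^i,8^j,8^k)$ is $1$ for $(i,j,k)\in R_1$ and $2$ for $(i,j,k)\in R_2$. All other digits are $0$. Since $N>4^{8^m}>7\cdot8^m$, all the numbers $8^i$ and $\ell(8^i,8^j,8^k)$ with $i,j,k\in[m]$ lie in $[0,N)$.

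Consequently, within $[0,N)^3$, the pattern $P_N$ activates the two clauses of (U4) exactly at the sites $(8^i,8^j,8^k)$ with $(i,j,k)\in R_1$ and $(i,j,k)\in R_2$, respectively.

\step{Step 3: Proof of (i).}
Given a model of $\cR$ on $V$, put $\pi_{8^i}=s_i$ for $i\in[m]$, and $\pi_t=\id$ for the other $t\in\Z_N$. On $V\times\Z_N^3$ define
\[
\tau_a(v,x)=(v,x+e_a),\qquad \rho_a(v,x)=(\pi_{x_a}v,x),\qquad c(v,x)=c_N(x).
\]
Conditions (U1)--(U3) are immediate, and (U4) follows from Step 2. The two densities are $1/N$ and $1/N^2$.

\step{Step 4: Proof of (ii).}
Take an approximate model of $\mathcal U$ on sets $\Omega$, and let $v$ be uniform on $\Omega$. Along a subsequence, the law of $(c(\tau^xv))_{x\in\Z^3}$ converges weakly to a measure $\mu$. For fixed $x$ and $a$, (U1) gives $\tau^{x+e_a}v=\tau^x\tau_av$ for most $v$. Since $\tau_av$ is also uniform, $\mu$ is translation invariant. By (U2), it is supported on $\Sigma$.

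On $\Sigma$, let $\xi=1/N'$ if the visible part is a translate of $P_{N'}$, and let $\xi=0$ if there is no such $N'$. By Lemma~\ref{lem:sft}, the sites where $u_1$ is marked have density $\xi$ along growing cubes. The sites where $u_1$ and $u_2$ are both marked have density $\xi^2$. Invariance and bounded convergence give the limiting values
\begin{equation}\label{eq:moments}
\alpha=\int\xi\,d\mu,\qquad \gamma=\int\xi^2\,d\mu .
\end{equation}
Hence $\gamma\ge\alpha^2$.

\step{Step 5: Proof of (iii).}
If the limit is $(1/N,1/N^2)$, then \eqref{eq:moments} gives $\xi=1/N$ almost surely. Put $V=A_1\cap A_2\cap A_3$. Then $|V|/|\Omega|\to N^{-3}>0$, so a set of size $o(|\Omega|)$ has size $o(|V|)$. A translate of $P_N$ with $u_1,u_2,u_3$ marked at the origin equals $P_N$. Thus, for most $v\in V$, the visible part of $c(\tau^xv)$ is $P_N(x)$ for all $x\in[0,N)^3$.

Put $\pi_{a,t}=\tau_a^{-t}\rho_a\tau_a^t$. By (U1),
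\begin{equation}\label{eq:conj}
(\tau^x)^{-1}\rho_a\tau^x=\pi_{a,x_a}\quad\text{at most points, for each }x\in[0,N)^3.
\end{equation}
Fix $t\in[0,N)$. Applying (U3) at $\tau^{(t,t,t)}v$ gives $\pi_{1,t}v=\pi_{2,t}v=\pi_{3,t}v$ for most $v\in V$. For $b\ne a$, both $\tau_a$ and $\rho_a$ preserve membership in $A_b$ at most points, by (L1) and (U1). So does $\pi_{a,t}$. The common image therefore lies in $V$ for most $v\in V$. Extending this partial injection gives a permutation $\pi_t$ of $V$ that agrees with all three $\pi_{a,t}$ at most points of $V$.

Set $s_i=\pi_{8^i}$. For $(i,j,k)\in R_1\cup R_2$, apply (U4) at $\tau^xv$ with $x=(8^i,8^j,8^k)$. By Step 2 and \eqref{eq:conj}, the corresponding constraint of $\cR$ holds for most $v\in V$.
\end{proof}

\section{PERMUTATION CONSTRAINTS AS PREDICTION ACCURACIES}
\label{sec:encoding}

We now express $\cS_*$ by a cascade. The main difficulty is that accuracies do not directly express independence or limit the number of values of a variable. Subsection~\ref{subsec:selector} overcomes this for one variable, a selector. Subsection~\ref{subsec:triangle} uses the selector to recover permutations, and Subsection~\ref{subsec:forward} passes to prediction forward in time.

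From now on $(m,R_1,R_2)$ denotes the fixed system $\cS_*$. Put
\[
\cB=R_1\cup\{(0,i,i),(i,0,i):0\le i\le m\},\qquad K=|\cB|\ge3,\qquad r=2K+5 .
\]
In Subsections~\ref{subsec:selector} and~\ref{subsec:triangle} we work in setting (A), with $r$ variables named $Y_1,Y_2,Y_3,B,Q$ and $H_b,I_b$ for $b\in\cB$.

\subsection{Forcing a Uniform Selector}
\label{subsec:selector}

For $E\subseteq\cB$, write $B/E$ for the tuple $(I_b)_{b\notin E}$. When $I_b=\mathbf 1\{B=b\}$, this tuple reveals $B$ except that the values in $E$ are merged. Define
\begin{align*}
\psi_1&=\acc(Q)+\sum_{b\ne b'}\err(Q\mid H_b,H_{b'})+\sum_b\bigl[\err(B\mid H_b)+\err(I_b\mid B)+\err(B\mid B/\{b\})\bigr],\\
\psi_2&=1-\sum_b\acc(H_b),\qquad
\psi_3=\sum_{a=1}^3\Bigl(\acc(B\mid Y_a)-\frac1K\Bigr),\qquad
\psi_4=\sum_b\err(I_b)-1 .
\end{align*}
Let $\nu_a$ be the law of $Y_a$, and $V_a$ its state space.

\begin{lemma}[Selector]\label{lem:selector}
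The forms $\psi_1,\dots,\psi_4$ are a cascade on $\cK^A_r$. Suppose that they tend to $0$ along a sequence of finite-state tuples. After passing to a subsequence, altering variables on events of probability $o(1)$, and renaming values, the following hold:
\begin{itemize}
\item[(i)] $B$ takes values in $\cB$, and $I_b=\mathbf 1\{B=b\}$;
\item[(ii)] for each $a$, the law of $(B,Y_a)$ is within $o(1)$ in total variation of $\mathrm{Unif}(\cB)\otimes\nu_a$.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly $\psi_1\ge0$. By (F1), the alterations below do not affect the limiting table.

\step{Step 1: The modes of the $H_b$ occur on almost disjoint events.}
Assume $\psi_1\to0$. Let $E_b$ be the event that $H_b$ takes a chosen most probable value. For $b\ne b'$, the best guess of $Q$ from $(H_b,H_{b'})$ is constant on $E_b\cap E_{b'}$. Hence
\[
\PP(E_b\cap E_{b'})\le\acc(Q)+\err(Q\mid H_b,H_{b'})=o(1).
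\]
It follows that $\psi_2=1-\PP(\bigcup_bE_b)+o(1)\ge-o(1)$.

\step{Step 2: The selector has $K$ values and is almost independent of each $Y_a$.}
Assume also $\psi_2\to0$. The events $E_b$ then cover all but probability $o(1)$, and the best guess of $B$ from $H_b$ is constant on $E_b$. After alteration, $B$ therefore has at most $K$ values, which we name by elements of $\cB$.

Consider the measure on $\cB\times V_a$ that gives $(b,y)$ the mass $\max_{b'}\PP(B=b',Y_a=y)$. Its total mass is $K\acc(B\mid Y_a)$. It dominates both the law of $(B,Y_a)$ and $\mathrm{Unif}(\cB)\otimes\nu_a$. Its mass is thus at least $1$, so $\psi_3\ge-o(1)$. If $\psi_3\to0$, the mass tends to $1$, which gives (ii).

\step{Step 3: The $I_b$ are the indicators of the values.}
Assume also $\psi_3\to0$. After alteration, each $I_b$ is a function of $B$ and so defines a partition of $\cB$. Along a subsequence these partitions are constant. Let $O_b$ be the complement of a largest class of the partition defined by $I_b$. Since $B$ is asymptotically uniform, $\err(I_b)\to|O_b|/K$. Since $\err(B\mid B/\{b\})\to0$, the partitions with index $b'\ne b$ separate the points of $\cB$. Therefore
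\begin{equation}\label{eq:count}
\sum_{b'\ne b}|O_{b'}|\ \ge\ \Bigl|\bigcup_{b'\ne b}O_{b'}\Bigr|\ \ge\ K-1\qquad\text{for every }b .
\end{equation}
Summing over $b$ gives $\sum_b|O_b|\ge K$, that is, $\lim\psi_4\ge0$. If the limit is $0$, then equality holds throughout \eqref{eq:count}. Every $O_b$ is then a singleton, and any $K-1$ of them are distinct. As $K\ge3$, all are distinct. Renaming values gives (i).
\end{proof}

\subsection{Recovering Permutations and Their Fixed Points}
\label{subsec:triangle}

The selector will choose maps $Y_1\to Y_2\to Y_3\to Y_1$. Encoding multiplication around a triangle is the idea of Dowling geometries, used for entropy in \cite{ky,yashfe}. Fixed points will be counted by merging values of the selector.

For $b=(i,j,k)\in\cB$, put $b^{(1)}=j$, $b^{(2)}=i$ and $b^{(3)}=k$. Let $Y_4:=Y_1$. For nonempty $J\subseteq\{0,\dots,m\}$ and $i,j\in[m]$, define the forms
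\begin{align*}
D_J&=K\err\bigl(Y_2\mid Y_1,\ B/\{(0,l,l):l\in J\}\bigr),\\
F_{ij}&=1-D_{\{0,i\}}-D_{\{0,j\}}-D_{\{i,j\}}+D_{\{0,i,j\}},\\
\psi_5&=\sum_{a=1}^3\sum_{l=0}^m\err\bigl(Y_{a+1}\mid Y_a,\ B/\{b:b^{(a)}=l\}\bigr),\\
\psi_6&=\sum_{(i,j,k)\in R_2}\bigl(3-2F_{ii}-2F_{jj}-3F_{kk}+F_{ij}+2F_{ik}+2F_{jk}\bigr),\\
\psi_7&=F_{12}-\frac2NF_{11}+\frac1{N^2}.
\end{align*}
Only $\psi_7$ depends on $N$.

\begin{proposition}[Encoding of a rule]\label{prop:encode}
Let $\cR$ be a rule and $N=N(\cR)$. Then $\psi_1,\dots,\psi_7$ is a cascade on $\cK_r^A$, and:
\begin{itemize}
\item[(i)] if the cascade has a zero in the region, then $\cR$ has an approximate model;
\item[(ii)] if $\cR$ has a finite model, then the cascade has a zero in the region;
\item[(iii)] if $\cR$ has a measurable model, then some real-valued table is a zero of the cascade.
\end{itemize}
\end{proposition}

\begin{proof}
Clearly $\psi_5\ge0$. In Steps 1--4, take a sequence of finite-state tuples with convergent tables and $\psi_1,\dots,\psi_5\to0$, normalized as in Lemma~\ref{lem:selector}.

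\step{Step 1: Almost invertible maps.}
The tuple $B/E$ is constant on $\{B\in E\}$. The best guesses in $\psi_5$ therefore supply maps $f_l:V_1\to V_2$, $g_l:V_2\to V_3$ and $h_l:V_3\to V_1$, for $0\le l\le m$, with the following property. For each $(i,j,k)\in\cB$, conditionally on $B=(i,j,k)$,
\begin{equation}\label{eq:triangle}
Y_2=f_j(Y_1),\quad Y_3=g_i(Y_2),\quad Y_1=h_k(Y_3)\qquad\text{with probability }1-o(1).
\end{equation}
Call a sequence of maps $V_a\to V_{a'}$ \emph{admissible} if it carries $\nu_a$ to within $o(1)$ of $\nu_{a'}$ in total variation. Write $\approx$ for agreement outside a set of $\nu_a$-measure $o(1)$. Composition preserves admissibility and respects $\approx$ among admissible maps. If $\phi,\phi'$ are admissible and $\phi'\phi\approx\id$, then $\phi\phi'\approx\id$. Indeed, $\phi\phi'$ fixes $\phi(v)$ whenever $\phi'\phi v=v$, and $\phi$ is admissible.

By Lemma~\ref{lem:selector}(ii) and \eqref{eq:triangle}, all $f_l,g_l,h_l$ are admissible, and $h_kg_if_j\approx\id$ for $(i,j,k)\in\cB$. Thus all these maps are invertible up to $\approx$, and we write inverses in this sense. The triples $(i,0,i)$ and $(0,i,i)$ give $g_if_0\approx h_i^{-1}\approx g_0f_i$. For $(i,j,k)\in R_1$ we then have
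\[
g_0f_if_0^{-1}f_j\approx g_if_j\approx h_k^{-1}\approx g_0f_k .
\]
Hence the maps $\sigma_i:=f_0^{-1}f_i$ of $V_1$ satisfy $\sigma_0\approx\id$ and
\begin{equation}\label{eq:product}
\sigma_i\sigma_j\approx\sigma_k\qquad\text{for }(i,j,k)\in R_1 .
\end{equation}

\step{Step 2: Counting fixed points.}
Up to $o(1)$ in total variation, $B$ is uniform and independent of $Y_1$, and $Y_2=f_0\sigma_{B^{(1)}}(Y_1)$. In the guessing problem that defines $D_J$, errors then arise only on the merged values of $B$, where the best guess is the most frequent candidate. Since $f_0$ is invertible up to $\approx$,
\begin{equation}\label{eq:DJ}
D_J=\int\Bigl(|J|-\max_{w}\#\{l\in J:\sigma_lv=w\}\Bigr)\,d\nu_1(v)+o(1).
\end{equation}
For $i\ne j$, the resulting integrand for $F_{ij}$ is $1-0+0$, $1-2+1$ or $1-3+2$, according as $v,\sigma_iv,\sigma_jv$ comprise one, two or three distinct points. For $i=j$ it is $\mathbf 1\{\sigma_iv=v\}$. In all cases,
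\begin{equation}\label{eq:Fij}
F_{ij}=\nu_1(\Fix\sigma_i\cap\Fix\sigma_j)+o(1).
\end{equation}
On $\{0,1\}^3$, the polynomial $3-2x-2y-3z+xy+2xz+2yz$ is $0$ when $z=1-xy$ and is at least $1$ otherwise. By \eqref{eq:Fij}, $\psi_6\ge-o(1)$. Moreover, if $\psi_6\to0$, then the $\sigma_i$ obey the constraints in $R_2$ outside a set of measure $o(1)$. Assume $\psi_6\to0$ from now on.

\step{Step 3: Passing to a uniform measure.}
We use the level-set argument of \cite{namioka}. Choose integers $L$ with $|V_1|/L\to0$, and put
\[
\widetilde V=\{(v,t)\in V_1\times\Z:1\le t\le L\nu_1(v)\}.
\]
Then $|\widetilde V|=(1-o(1))L$, and the uniform measure on $\widetilde V$ projects to within $o(1)$ of $\nu_1$.

Fix $\sigma=\sigma_i$. It is injective on $G=\{v:\sigma^{-1}\sigma v=v\}$, and $\nu_1(G)\to1$. The map $(v,t)\mapsto(\sigma v,t)$ is an injection into $\widetilde V$ on the points with $v\in G$ and $t\le L\nu_1(\sigma v)$. The number of other points of $\widetilde V$ is at most
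\[
L\nu_1(V_1\setminus G)+|V_1|+L\sum_{v\in G}\bigl(\nu_1(v)-\nu_1(\sigma v)\bigr)_+ .
\]
Since $\nu_1(v)\le(\sigma_*\nu_1)(\sigma v)$ and $\sigma$ is injective on $G$, the last sum is at most $\sum_w((\sigma_*\nu_1)(w)-\nu_1(w))_+=o(1)$. The injection thus extends to a permutation $s_i$ of $\widetilde V$ with $s_i(v,t)=(\sigma_iv,t)$ at most points.

By \eqref{eq:product} and Step 2, these permutations form an approximate model of $\cS_*$. By \eqref{eq:Fij}, it has $\alpha=F_{11}+o(1)$ and $\gamma=F_{12}+o(1)$.

\step{Step 4: The cascade property and (i).}
In the limit, $\psi_7=(\gamma-\alpha^2)+(\alpha-1/N)^2$. This is non-negative by Proposition~\ref{prop:universal}(ii), so the seven forms are a cascade. If it vanishes, then $(\alpha,\gamma)=(1/N,1/N^2)$, and Proposition~\ref{prop:universal}(iii) gives (i).

\step{Step 5: Proof of (ii) and (iii).}
Take the model of $\cS_*$ from Proposition~\ref{prop:universal}(i), and put $s_0=\id$. Let $Y_1$ be a random point of the model. Let $B$ be uniform on $\cB$, and let $Q$ be uniform on $[L]$ in the finite case and on $[0,1)$ in the measurable case. Take these three independent. When $B=(i,j,k)$, put $Y_2=s_jY_1$ and $Y_3=s_iY_2$, so that $Y_1=s_k^{-1}Y_3$ almost surely. Finally, put
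\[
I_b=\mathbf 1\{B=b\},\qquad H_b=\begin{cases}*&\text{if }B=b,\\ (B,Q)&\text{otherwise.}\end{cases}
\]
All errors in $\psi_1$ and $\psi_5$ vanish. We have $\acc(H_b)=\err(I_b)=1/K$. Each $Y_a$ is independent of $B$, because the $s_i$ preserve the measure. Hence $\psi_2=\dots=\psi_5=0$. Formulas \eqref{eq:DJ} and \eqref{eq:Fij} hold exactly with $\sigma_i=s_i$, so $\psi_6=\psi_7=0$.

It remains that $\psi_1=\acc(Q)$. In the measurable case this is $0$, and Borel embeddings of the state spaces in $[0,1)$ give (iii). In the finite case it is $1/L$, and a limit point as $L\to\infty$ gives (ii).
\end{proof}

\subsection{Passage to Forward Prediction}
\label{subsec:forward}

The guesses in \eqref{eq:triangle} run around a cycle, whereas prediction runs forward in time. Uniform marginals bridge this gap, because they make an accurate forward guess reversible.

\begin{lemma}[Reversal]\label{lem:reverse}
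If $X$ and $X'$ are uniform on the same finite set, then $\err(X\mid X')\le2\err(X'\mid X)$.
\end{lemma}

\begin{proof}
Suppose that $\PP(X'\ne f(X))=\varepsilon$ and that there are $q$ states. The image of $f$ has at least $(1-\varepsilon)q$ elements. Let $g$ choose a preimage of each of them. Then $g(f(x))=x$ for at least $(1-\varepsilon)q$ states $x$, so $\PP(X\ne g(X'))\le2\varepsilon$.
\end{proof}

\begin{proposition}[Transfer to processes]\label{prop:transfer}
In each of the settings (B) and (C) there is a size $n$, with region $\cK$, having the following properties. There are a form $\psi_0\ge0$ on $\cK$ and a map $\Lambda$, selecting coordinates of the table, such that
\begin{equation}\label{eq:sandwich}
\cK_r^A\ \subseteq\ \Lambda\bigl(\cK\cap\{\psi_0=0\}\bigr)\ \subseteq\ \conv\cK_r^A .
\end{equation}
Moreover, every real-valued table of size $r$ in setting (A) is the image under $\Lambda$ of a real-valued table with $\psi_0=0$.
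\end{proposition}

\begin{proof}
Here $(Y_1,\dots,Y_r)$ denotes a general tuple, and $Y_0:=0$. The middle set in \eqref{eq:sandwich} is compact, so the first inclusion need only be checked on a dense set of tables.

\step{Step 1: Setting (B), second inclusion.}
Give each time $t$ a label $\lambda(t)\in\{0,\dots,r\}$. The first $r+1$ times have labels $0,\dots,r$. For every $j\in[r]$ and $S\subseteq[r]$ there follows a block of $|S|+2$ times, labelled by $0$, then the elements of $S$, then $j$. If $t(j,S)$ is the last time of this block, put
\[
\psi_0=\sum_{t>r+1}\bigl(1-\Delta(X_t\mid X_{\lambda(t)+1})\bigr),\qquad \Lambda_{j,S}=\Delta^{\mathrm{mem}}_{t(j,S)-1,\,|S|+1}.
\]
On $q$ states, each summand equals $\err(X_t\mid X_{\lambda(t)+1})+1/q$. If $\psi_0\to0$, then $q\to\infty$, and by Lemma~\ref{lem:reverse} each of $X_t$ and $X_{\lambda(t)+1}$ can be guessed from the other with error $o(1)$. By (F2) and a union bound,
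\[
\Lambda_{j,S}=\acc\bigl(X_{j+1}\mid (X_{i+1})_{i\in S},\,X_1\bigr)+o(1).
\]
By (F3), these accuracies form a point of $\conv\cK^A_r$.

\step{Step 2: Setting (B), first inclusion.}
Given a finite-state tuple, place its values in $\Z_q$ with $q$ large. Let $\Theta$ be independent of it and uniform on $\Z_q$, and set $X_t=\Theta+Y_{\lambda(t)}$. The marginals are uniform, $\psi_0=O(1/q)$, and $\Lambda_{j,S}=\acc(Y_j\mid Y_S)-1/q$. Let $q\to\infty$. For a real-valued tuple, use $\mathbb R/\Z$ in place of $\Z_q$. The terms in $1/q$ are then absent.

\step{Step 3: Setting (C), second inclusion.}
Put $p=2r+5$, $n=p+r$ and $T=\{0\}\cup\{r+2,\dots,p-2\}$, and define
\[
\psi_0=1-\Delta(X_p\mid X_0),\qquad \Lambda_{j,S}=\Delta(X_{p+j}\mid X_{S\cup T}).
\]
If $\psi_0\to0$, then the number of states tends to infinity. Stationarity, Lemma~\ref{lem:reverse} and (F2) give $\Lambda_{j,S}=\acc(X_j\mid X_S,X_T)+o(1)$. Apply (F3) again.

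\step{Step 4: Setting (C), first inclusion.}
By density we may assume that the tuple has rational probabilities. Write it as a function of a uniform point $\omega$ of a finite set, with values in $\Z_q$. With $\Theta$ uniform on $\Z_q$ and independent of $\omega$, put $W=(\omega,\Theta)$ and $Z_j=\Theta+Y_j(\omega)$ for $0\le j\le r$. Take independent copies of this collection, indexed by $\Z_p$, and set
\[
X_t=\bigl(W^{(t+1)},\,Z_0^{(t)},\,Z_1^{(t-1)},\dots,Z_r^{(t-r)},\,W^{(t-r-1)}\bigr).
\]
This process is stationary and has period $p$. The entries of $X_t$ are uniform and come from distinct copies, so $X_t$ is uniform on a product set $\mathcal A$.

The variables $X_{r+2},\dots,X_{p-2}$ do not involve copy $0$. Their last entries display $W^{(1)},\dots,W^{(r+2)}$, and their first entries display $W^{(r+3)},\dots,W^{(p-1)}$. Given these variables, $X_j$ and $Z_j^{(0)}$ determine each other for $0\le j\le r$. Since $Z_0=\Theta$, we get
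\[
\psi_0=1/|\mathcal A|,\qquad \Lambda_{j,S}=\acc(Y_j\mid Y_S)-1/|\mathcal A| .
\]
Let $q\to\infty$. For a real-valued tuple, take $\omega$ and $\Theta$ uniform on $\mathbb R/\Z$, and identify the resulting cube with $[0,1)$ by an isomorphism of probability spaces.
\end{proof}

\begin{corollary}[Encoding in all three settings]\label{cor:all}
In each of the settings (A), (B) and (C) there is a fixed size $n$ for which one can compute, from any rule $\cR$, a cascade on the region with properties (i)--(iii) of Proposition~\ref{prop:encode}. Only its last form depends on $\cR$. That form is $F-2F'/N+1/N^2$, where $N=N(\cR)$ and $F,F'$ are fixed forms.
\end{corollary}

\begin{proof}
In setting (A) this is Proposition~\ref{prop:encode}. In the other two, take $\psi_0,\psi_1\circ\Lambda,\dots,\psi_7\circ\Lambda$, and apply Proposition~\ref{prop:transfer} and Lemma~\ref{lem:cascade}(ii).
\end{proof}

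\section{LIMITS OF THE MPE INEQUALITIES AND THEIR INFORMATION-THEORETIC CONTEXT}
\label{sec:main}

We can now prove the main results. Throughout, fix any one of the three settings of Definition~\ref{def:regions}. Let $n$ be the absolute constant given by Corollary~\ref{cor:all}, and let $\cK$ be the corresponding region. For a Turing machine $M$, let $(\psi_i^M)_i$ be the cascade of $\cR_M$. Theorem~\ref{thm:bclv} and Lemma~\ref{lem:cascade}(ii) give
\begin{equation}\label{eq:halting}
M\text{ halts}\iff(\psi_i^M)_i\text{ has a zero in }\cK\iff(\psi_i^M)_i\text{ has a zero in }\conv\cK .
\end{equation}

\subsection{A Finite-State Inequality That Fails for Real States}

Non-negativity, the upper bound and monotonicity of the MPE hold for arbitrary state spaces. The first theorem shows that this is not true of every finite-state law.

\begin{theorem}[Separation of finite and real state spaces]\label{thm:separation}
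There is a form $\Phi$ such that $\Phi\ge1$ on every finite-state table, whatever the number of states, while $\Phi=-1$ on some real-valued table.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bclv}, there is a non-halting $M$ for which $\cR_M$ has a measurable model. By \eqref{eq:halting} and Lemma~\ref{lem:cascade}(i), some form $\Phi=\sum_iC_i\psi_i^M-1$ is at least $1$ on $\cK$. By Corollary~\ref{cor:all}, all the $\psi_i^M$ vanish on some real-valued table, and there $\Phi=-1$.
\end{proof}

Setting (A) makes no assumption on the marginals. For forward prediction, the next proposition shows that some assumption is necessary: Theorem~\ref{thm:separation} would be false in setting (B) if the finite-state processes could have arbitrary marginals.

\begin{proposition}[Role of the uniform marginals]\label{prop:uniform}
Let $X_1,\dots,X_n$ take values in $[0,1)$, and let $\varepsilon>0$. There is a finite-state process $X'$ such that $|\acc(X'_t\mid X'_S)-\acc(X_t\mid X_S)|\le\varepsilon$ for all $t\in[n]$ and $S\subseteq[t-1]$.
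\end{proposition}

\begin{proof}
Let $\langle x\rangle_k$ denote the first $k$ binary digits of $x$. For a probability measure on $[0,1)$, the largest mass of a dyadic interval of length $2^{-k}$ decreases to the largest mass of a point. Also, $\acc(X_t\mid X_S)$ is the expectation of the largest point mass of the conditional law. Hence
\[
\acc(\langle X_t\rangle_k\mid X_S)\downarrow\acc(X_t\mid X_S)\qquad(k\to\infty).
\]
For fixed $k$, martingale convergence gives
\[
\acc\bigl(\langle X_t\rangle_k\mid(\langle X_s\rangle_l)_{s\in S}\bigr)\uparrow\acc(\langle X_t\rangle_k\mid X_S)\qquad(l\to\infty).
\]
Choose $k_n$ so that the first limit is reached within $\varepsilon$ for all $t$ and $S$. For $t=n,\dots,2$, choose $k_{t-1}\ge k_t$ so that the second limit is reached within $\varepsilon$ at $k=k_t$, $l=k_{t-1}$, for all $S\subseteq[t-1]$. Put $X'_t=\langle X_t\rangle_{k_t}$. Since $k_s\ge k_{t-1}$ for $s<t$, both accuracies in the statement lie between $\acc(X_t'\mid X_S)-\varepsilon$ and $\acc(X_t'\mid X_S)$.
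\end{proof}

\subsection{Absence of a Complete List of Inequalities}

The second theorem rules out every effective completion of the known inequalities, including infinite and nonlinear ones.

\begin{theorem}[No complete list]\label{thm:nolist}
For the fixed region $\cK$, the following hold.
\begin{itemize}
\item[(i)] Neither $\cK$ nor $\conv\cK$ is the solution set of a recursively enumerable family of inequalities $P\ge0$, where each $P$ is a polynomial with rational coefficients.
\item[(ii)] Neither set is semialgebraic, even if real coefficients are allowed.
\item[(iii)] No algorithm decides whether a given form $\Phi$ is non-negative on all finite-state tables. This remains true under the promise that $\min_{\cK}\Phi\ge1$ or $\min_{\cK}\Phi\le-1$.
\item[(iv)] Let $q(k)$ be the least integer such that every finite-state table is within $1/k$, in each coordinate, of a table on at most $q(k)$ states. Then $q(k)$ is finite for every $k$, but no computable function bounds it.
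\end{itemize}
\end{theorem}

\begin{proof}
We use \eqref{eq:halting} and the fact that the non-halting machines are not recursively enumerable.

\step{Proof of (i).}
Suppose that such a family exists. By compactness, $M$ does not halt if and only if finitely many members of the family, together with the equations $\psi_i^M=0$, have no solution in the unit cube. Each finite system of this kind is decidable by Tarski's theorem. Searching through them would enumerate the non-halting machines.

\step{Proof of (ii).}
Suppose that one of the two sets is semialgebraic. Consider the real numbers $z$ for which it contains a common zero of $F-2zF'+z^2$ and of the fixed forms of the cascade. By the Tarski--Seidenberg theorem, these $z$ form a finite union of points and intervals. The positive integers $N$ for which $1/N$ is such a number then form a finite or cofinite set, which is decidable. But $N(\cR_M)$ belongs to this set exactly when $M$ halts.

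\step{Proof of (iii).}
Consider the forms $\sum_iC_i\psi_i^M-1$ with positive integers $C_i$. If $M$ halts, every one of them has minimum at most $-1$. If $M$ does not halt, one of them has minimum at least $1$, by Lemma~\ref{lem:cascade}(i). Run the supposed algorithm on all these forms in parallel, and stop when it declares one non-negative. This procedure stops exactly when $M$ does not halt, which is impossible.

\step{Proof of (iv).}
Finiteness follows from the compactness of $\cK$. For a given number of states, the permitted joint laws of the variables in the table form a rational polytope. In setting (C), stationarity amounts to equality of the laws of $X_0^{n-1}$ and $X_1^n$. The table is an explicit piecewise linear function on this polytope, so the minimum of a form over it is computable. A computable bound on $q(k)$ would let us approximate $\min_{\cK}\Phi$ to any precision, contrary to (iii).
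\end{proof}

\begin{remark}[Scope of the results]
By Remark~\ref{rem:markov}, both theorems apply in setting (C) to stationary Markov chains of one fixed order with positive transition probabilities. The constant $n$ is explicit in principle but very large, and the proof of Theorem~\ref{thm:separation} does not exhibit the coefficients of $\Phi$. Setting (B) uses two-time excesses as well as the FH-MPE; prediction across a gap already occurs in \cite[Proposition~4.3]{jiang}. We make no claim about the FH-MPE alone. We also leave open whether Theorem~\ref{thm:nolist} holds for forward prediction with arbitrary marginals.
\end{remark}

\subsection{Relation to Entropy and to Graph Limits}

We close by comparing the results with the nearest ones in the literature.

\paragraph{Mutual information.}
The analogue of $\Delta(X_t\mid X_S)$ is $I(X_t;X_S)$. Truncate all terms of a real-valued process with uniform marginals to $k$ binary digits. The result is a finite-state process with uniform marginals, which is stationary if the original one is. Its mutual informations increase to those of the original process. Thus every linear inequality among these mutual informations that holds for finite state spaces also holds for real states, provided its terms are finite. Theorem~\ref{thm:separation} is therefore a structural difference between accuracy and information, which the undecidability results of \cite{li,ky,yashfe,bag1,bag2,images} do not address.

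\paragraph{Approximate functional dependencies.}
The rules studied in \cite{fhhh} derive upper bounds on errors from other upper bounds. Theorem~\ref{thm:nolist}, in setting (A), shows that no effective system of rules is sound and complete once general linear comparisons of errors are allowed, even for a fixed number of variables.

\paragraph{Neighbourhood statistics.}
In \cite{csoka,bclv,ltv} the size of the test may vary. The constraints of $\cS_*$ and the densities $\alpha,\gamma$ can be read from balls of radius $2$ in Schreier graphs of one fixed free group. Proposition~\ref{prop:universal} therefore shows that, for this group and this radius, no computable function of the precision bounds the size of the Schreier graphs needed to approximate all neighbourhood statistics. Such a bound would allow one to certify that $(1/N,1/N^2)$ is not a limit along approximate models whenever that is so, and hence to enumerate the non-halting machines.

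\section*{Data Availability Statement}
The work is theoretical and uses no data.

\end{document}
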